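\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{\large\sc Multilevel Monte Carlo in Sample Average Approximation:\\ A Short Proof of the Complexity Theorem and Its Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Chakrabarty bound the cost at which Multilevel Monte Carlo (MLMC), used within Sample Average Approximation (SAA), yields an $\epsilon$-optimal solution with probability $1-\epsilon^\gamma$. We give a short proof based on the inequality $e^u\le 1+u+u^2$ for $|u|\le1$. Subtracting the objective at one fixed point leaves the minimizers unchanged and makes every summand bounded, so large deviation theory is not needed. The theorem as printed fails for some convergence rates, as we show by an example. We prove it, with no moment generating function hypothesis, for exactly the rates at which it is true. The same proof gives the bound for all rates, either under a uniform exponential moment condition or, with no such condition, after clipping the summands.
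\end{abstract}

{\small\noindent\textit{Keywords:} Sample Average Approximation, Multilevel Monte Carlo, Complexity, Concentration}

\section{Introduction}

Sample Average Approximation treats the stochastic program
\begin{equation}\label{eq:problem}
\min_{x\in\X}\big\{F(x):=\E[f(x,\zeta)]\big\},\qquad \X\subset\mathbb{R}^d\text{ compact},
\end{equation}
by minimizing an estimate of $F$ built from simulations. A point $x$ is \emph{$\epsilon$-optimal} if $F(x)\le\min_\X F+\epsilon$. When $\zeta$ can be simulated exactly, the number of samples needed to find such a point follows from an exponential bound and a finite net \cite{KSH,SDR}. Hu, Chen and He \cite{HCH} carried this analysis over to nested expectations, where the samples are biased.

Suppose that only approximations $\zeta_\ell$ of $\zeta$ can be simulated, at resolutions $h_\ell=h_0m^{-\ell}$ and at cost $\bar\eta/h_\ell$ per sample. Write $g_\ell(x)=f(x,\zeta_\ell)-f(x,\zeta_{\ell-1})$, with $f(\cdot,\zeta_{-1})\equiv0$. The MLMC estimator of Giles \cite{Giles} and its cost are
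\begin{equation}\label{eq:mlmc}
F_L(x)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{j=1}^{N_\ell}g_\ell^j(x),\qquad
\mathcal{C}=\bar\eta\sum_{\ell=0}^L\frac{N_\ell}{h_\ell},
\end{equation}
where the $g_\ell^j$ are copies of $g_\ell$. Let $\alpha\ge1/2$ be the rate of the bias, let $\beta>0$ be the rate of the variance, and let $m>2$. The main theorem of Sinha and Chakrabarty \cite[Theorem 4]{SC} asserts that the minimizer of $F_L$ is $\epsilon$-optimal with probability at least $1-\epsilon^\gamma$ at cost
\begin{equation}\label{eq:target}
\mathcal{C}=\mathcal{O}\big((\gamma+d)\,\epsilon^{-\kappa}\log(\epsilon^{-1})\big),\qquad
\kappa:=\begin{cases}2,&\beta>1,\\[2pt] 2+\frac{\log2}{\alpha\log m},&\beta=1,\\[2pt] 2+\frac{1-\beta}{\alpha},&\beta<1.\end{cases}
\end{equation}
Their proof applies Cram\'er's theorem on each level, shares the tolerance among the levels by means of a parameter $r$, takes a union bound over the levels, and tunes $r$ in each of the three cases. We know of no other proof. Related concentration results were obtained by Jourdain and Kebaier \cite{JK} for the multilevel Euler scheme with additive noise, and by \c{S}en, Hu and Kuhn \cite{SHK} for nested optimization problems under a sub-Gaussian assumption. The contributions of this paper are as follows.

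\begin{itemize}
\item[\textbf{(1)}] In Section \ref{sec:main} we prove \eqref{eq:target} for the estimator $F_L$, under the stated assumptions of \cite{SC}, whenever $\kappa\ge1+1/\alpha$. This includes all $\alpha\ge\min\{\beta,1\}$, and hence the pairs $(\alpha,\beta)=(1,1),(1,2),(\frac12,\frac12)$ of the examples in \cite{SC}. The proof applies Markov's inequality to the whole multilevel sum. The three cases enter only in the evaluation of a geometric series.
\item[\textbf{(2)}] The same proof gives \eqref{eq:target} for \emph{all} $\alpha\ge1/2$ and $\beta>0$ in two ways: for $F_L$ under a uniform exponential moment condition, and for a clipped form of $F_L$ under the stated assumptions alone.
\item[\textbf{(3)}] In Section \ref{sec:example} we show that the restriction in (1) is necessary. If $\kappa<1+1/\alpha$, the printed theorem is false, even for bounded random variables. It therefore cannot be proved verbatim, and (2) supplies two repairs.
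\end{itemize}

The tools are not new. The net, and the use of differences of the objective, are standard in SAA \cite{KSH,SDR}. The allocation of samples is that of \cite{Giles}, increased by one term. The exponential moment of a whole multilevel sum is bounded in \cite{JK}, where a lower bound on the $N_\ell$ also appears. Lemma \ref{lem:mgf}(A,B) is the usual step in the proof of Bernstein's inequality. Clipping is Catoni's idea \cite{Catoni}, in the form of \cite[Lemma 3.1]{CG}; it was applied to risk minimization in \cite{BJL,ZZ}. What we add is the combination of these tools and the exact range of the theorem. Section \ref{sec:prelim} proves the two elementary lemmas that we need, and no result of \cite{SC} is used.

\section{Assumptions and Preliminaries}\label{sec:prelim}

Let $D$ be the diameter of $\X$ in a norm $\|\cdot\|$, and let $f$ be Borel measurable in its second argument. As usual in MLMC, each $g_\ell^j$ is computed from its own copy of the pair $(\zeta_\ell,\zeta_{\ell-1})$, and these copies are independent within and across levels. The following are Assumptions 1, 4 and 5 of \cite{SC}, with positive constants $L_f,c_1,c_2$.

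\begin{assumption}\label{as:lip}
$|f(x,z)-f(y,z)|\le L_f\|x-y\|$ for all $x,y\in\X$ and all $z$.
\end{assumption}
\begin{assumption}\label{as:bias}
$\sup_{x\in\X}|\E f(x,\zeta_\ell)-F(x)|\le c_1h_\ell^\alpha$ for all $\ell\ge0$.
\end{assumption}
\begin{assumption}\label{as:var}
$\E\big[\sup_{x\in\X}|g_\ell(x)|^2\big]\le c_2h_\ell^\beta$ for all $\ell\ge0$.
\end{assumption}

In one case only, labelled (B) below, we also suppose that, after enlarging $c_2$ if necessary,
\begin{equation}\tag{E}\label{eq:E}
\E\exp\Big(|g_\ell(x)|\big/\sqrt{c_2h_\ell^\beta}\Big)\le2\qquad\text{for all }\ell\ge0,\ x\in\X.
\end{equation}
This is a version, uniform in $\ell$ and $x$, of the finiteness of the moment generating function near zero that is mentioned after the proof in \cite{SC}.

\begin{lemma}\label{lem:net}
For $v>0$ there is a set of at most $(1+2D/v)^d$ points of $\X$ such that every point of $\X$ is within distance $v$ of one of them.
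\end{lemma}
\begin{proof}
Take a maximal subset of $\X$ whose pairwise distances exceed $v$. The balls of radius $v/2$ around its points are disjoint and lie in one ball of radius $D+v/2$. Compare volumes.
\end{proof}

Write $\operatorname{clip}(u)=\max\{-1,\min\{u,1\}\}$.

\begin{lemma}\label{lem:mgf}
Let $\E Y^2\le\sigma^2$ with $\sigma>0$, and let $\theta\in\mathbb{R}$. Then
\[
\E e^{\psi(\theta Y)}\le\exp\big(\theta\,\E Y+\theta^2\sigma^2\big)
\]
in each of the following cases:
\begin{itemize}
\item[\rm(A)] $\psi(u)=u$ and $|\theta Y|\le1$;
\item[\rm(B)] $\psi(u)=u$, $|\theta|\sigma\le1$ and $\E e^{|Y|/\sigma}\le2$;
\item[\rm(C)] $\psi=\operatorname{clip}$.
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to bound the left side by $1+\theta\,\E Y+\theta^2\sigma^2$. For $|u|\le1$, the exponential series gives $e^u\le1+u+u^2$. Moreover $1+u+u^2$ exceeds $e$ for $u>1$ and exceeds $e^{-1}$ for $u<-1$. So $e^{\operatorname{clip}(u)}\le1+u+u^2$ for every $u$, which proves (A) and (C). In case (B), the series gives $e^{\theta Y}\le1+\theta Y+\theta^2\sigma^2(e^{|Y|/\sigma}-1)$, and we take expectations.
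\end{proof}

\section{Uniform Convergence and Sample Complexity}\label{sec:main}

Throughout this section, Assumptions \ref{as:lip}--\ref{as:var} hold with $\alpha\ge1/2$, $\beta>0$ and $m>2$, and we fix $\gamma>0$ and $0<\epsilon<1/e$. Choose any $x_0\in\X$ and put
\[
Y_\ell(x)=g_\ell(x)-g_\ell(x_0),\qquad \sigma_\ell=2\sqrt{c_2h_\ell^\beta}.
\]
Then $Y_\ell$ is $2L_f$-Lipschitz, $|Y_\ell(x)|\le2L_fD$, and $\E Y_\ell(x)^2\le\sigma_\ell^2$. Under \eqref{eq:E}, convexity of the exponential also gives $\E e^{|Y_\ell(x)|/\sigma_\ell}\le2$. We treat three cases together, matching those of Lemma \ref{lem:mgf}.
\begin{center}
\begin{tabular}{c|c|c|c}
Case & Extra hypothesis & $\psi(u)$ & $b_\ell$\\ \hline
(A) & none & $u$ & $2L_fD$\\
(B) & \eqref{eq:E} & $u$ & $\sigma_\ell$\\
(C) & none & $\operatorname{clip}(u)$ & $0$
\end{tabular}
\end{center}
Let $t=\epsilon/8$, and let $L\ge0$ be the least integer with $c_1h_L^\alpha\le t$. Set
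\begin{gather}
Q=\Big(1+\frac{2(2L+3)L_fD}{t}\Big)^d,\qquad
\lambda=\frac1t\log\frac{2Q}{\epsilon^\gamma},\qquad
S=\sum_{\ell=0}^L\frac{\sigma_\ell}{\sqrt{h_\ell}},\nonumber\\
N_\ell=\Big\lceil\frac{\lambda S}{t}\,\sigma_\ell\sqrt{h_\ell}+\lambda b_\ell\Big\rceil.\label{eq:N}
\end{gather}
The function to be minimized is
\[
H(x)=\frac1\lambda\sum_{\ell=0}^L\sum_{j=1}^{N_\ell}\psi\Big(\frac{\lambda}{N_\ell}Y_\ell^j(x)\Big),\qquad Y_\ell^j(x)=g_\ell^j(x)-g_\ell^j(x_0).
\]
In cases (A) and (B) we have $H=F_L-F_L(x_0)$, so the minimizers of $H$ are exactly those of the original estimator $F_L$.

\begin{theorem}[Uniform Convergence]\label{thm:unif}
Let $a=\E f(x_0,\zeta_L)$. In each of the three cases, with probability at least $1-\epsilon^\gamma$,
\begin{equation}\label{eq:unif}
\sup_{x\in\X}|H(x)+a-F(x)|\le\epsilon/2.
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu(x)=\sum_{\ell=0}^L\E Y_\ell(x)=\E f(x,\zeta_L)-a$. Since $N_\ell\ge\lambda b_\ell$, Lemma \ref{lem:mgf} applies to $Y_\ell^j(x)$ with $\theta=\pm\lambda/N_\ell$. As $\psi$ is odd and the samples are independent,
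\[
\E e^{\pm\lambda(H(x)-\mu(x))}\le\exp\Big(\lambda^2\sum_{\ell=0}^L\frac{\sigma_\ell^2}{N_\ell}\Big)\le e^{\lambda t},
\]
where the last step uses the first term in \eqref{eq:N}. Markov's inequality gives, for each $x$,
\[
\Prob\big(|H(x)-\mu(x)|>2t\big)\le2e^{-\lambda t}=\epsilon^\gamma/Q.
\]
Take the net of Lemma \ref{lem:net} with $v=t/((2L+3)L_f)$; it has at most $Q$ points. With probability at least $1-\epsilon^\gamma$, we have $|H-\mu|\le2t$ at all of them. Since $\psi$ is $1$-Lipschitz, $H-\mu$ is $(2L+3)L_f$-Lipschitz, so $|H-\mu|\le3t$ on $\X$. Finally $|\mu+a-F|\le t$ by Assumption \ref{as:bias}, and $4t=\epsilon/2$.
\end{proof}

\begin{corollary}\label{cor:opt}
With probability at least $1-\epsilon^\gamma$, every minimizer of $H$ is $\epsilon$-optimal.
\end{corollary}
\begin{proof}
If $\hat x$ minimizes $H$ and $x^*$ minimizes $F$, then \eqref{eq:unif} gives
\[
F(\hat x)\le H(\hat x)+a+\epsilon/2\le H(x^*)+a+\epsilon/2\le F(x^*)+\epsilon.\qedhere
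\]
\end{proof}

It remains to add up the cost. The constants implied by $\mathcal{O}$ and $\lesssim$ depend only on $\alpha,\beta,m,h_0,c_1,c_2,L_fD$ and $\bar\eta$. They do not depend on $\epsilon$, $\gamma$ or $d$.

\begin{theorem}[Computational Complexity]\label{thm:cost}
Let $\kappa$ be as in \eqref{eq:target}. With probability at least $1-\epsilon^\gamma$, and at cost $\mathcal{O}\big((\gamma+d)\epsilon^{-\kappa}\log(\epsilon^{-1})\big)$, the choice \eqref{eq:N} makes $\epsilon$-optimal
\begin{itemize}
\item[\rm(A)] every minimizer of $F_L$, if $\kappa\ge1+1/\alpha$;
\item[\rm(B)] every minimizer of $F_L$, for all $\alpha\ge1/2$ and $\beta>0$, if \eqref{eq:E} holds;
\item[\rm(C)] every minimizer of the clipped objective $H$, for all $\alpha\ge1/2$ and $\beta>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The probability is given by Corollary \ref{cor:opt}. By the minimality of $L$, we have $L+1\lesssim\log(\epsilon^{-1})$ and $\sum_{\ell\le L}h_\ell^{-1}\le2h_L^{-1}\lesssim\epsilon^{-1/\alpha}\le\epsilon^{-2}$. Hence $\lambda\lesssim(\gamma+d)\epsilon^{-1}\log(\epsilon^{-1})$. Since $S\gtrsim1$, \eqref{eq:N} gives
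\begin{equation}\label{eq:cost}
\frac{\mathcal{C}}{\bar\eta}\le\frac{\lambda S^2}{t}+\lambda\sum_{\ell=0}^L\frac{b_\ell}{h_\ell}+\sum_{\ell=0}^L\frac1{h_\ell}
\lesssim(\gamma+d)\log(\epsilon^{-1})\Big(\frac{S^2}{\epsilon^2}+\frac1\epsilon\sum_{\ell=0}^L\frac{b_\ell}{h_\ell}\Big).
\end{equation}
The sum $S=2\sqrt{c_2}\sum_{\ell\le L}h_\ell^{(\beta-1)/2}$ is geometric, so
\[
S^2\lesssim\begin{cases}1,&\beta>1,\\ \log^2(\epsilon^{-1}),&\beta=1,\\ \epsilon^{-(1-\beta)/\alpha},&\beta<1.\end{cases}
\]
Thus $S^2\epsilon^{-2}\lesssim\epsilon^{-\kappa}$. The other term in the bracket of \eqref{eq:cost} is $\lesssim\epsilon^{-1-1/\alpha}\le\epsilon^{-\kappa}$ in case (A). It is at most $\epsilon^{-1}Sh_L^{-1/2}\lesssim S^2\epsilon^{-2}$ in case (B), and it is zero in case (C).
\end{proof}

For $\beta=1$ the proof gives the better bound $\mathcal{O}\big((\gamma+d)\epsilon^{-2}\log^3(\epsilon^{-1})\big)$ in cases (B) and (C), and also in case (A) when $\alpha\ge1$. If $\kappa<1+1/\alpha$, then \eqref{eq:cost} bounds the cost in case (A) by $\mathcal{O}\big((\gamma+d)\epsilon^{-1-1/\alpha}\log(\epsilon^{-1})\big)$. The next section shows that this exponent cannot be lowered.

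\section{Analytical Illustration}\label{sec:example}

This section is not needed for the proof of Theorem \ref{thm:cost}; it explains the restriction in part (A). The standing assumptions of \cite{SC} require the bias to be of exact order $h^\alpha$. This forces $\beta\le2\alpha$, because the bias at level $\ell$ is at most $\sum_{k>\ell}\sqrt{c_2}\,h_k^{\beta/2}$. So the following result covers all rates admitted there. It exploits a rare large correction on a fine level, an effect known in MLMC as high kurtosis; see, for example, \cite{BBT}.

\begin{proposition}\label{prop:lower}
Let $\alpha\ge1/2$, $0<\beta\le2\alpha$, $m>2$, $\gamma>\beta/\alpha$ and $q<1+1/\alpha$. There is a problem with $d=1$, bounded random variables, a unique minimizer and bias of exact order $h^\alpha$, which satisfies Assumptions \ref{as:lip}--\ref{as:var} and has the following property. For some $c>0$ and all small $\epsilon$, any $L,N_0,\dots,N_L$ for which the minimizer of $F_L$ is $\epsilon$-optimal with probability at least $1-\epsilon^\gamma$ have $\mathcal{C}\ge c\,\epsilon^{-q}$.
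\end{proposition}
\begin{proof}
Choose $p\ge2$ with $(1-1/p)(1+1/\alpha)\ge q$. Let $\zeta$ be a uniform random sign, and let $U$ be independent of $\zeta$ and uniform on $(0,1)$. For $x\in\X=[0,1]$ and $|z|\le2$, set
\[
f(x,z)=x^p+(2-x)z,\qquad h_\ell=m^{-\ell},\qquad \zeta_\ell=h_\ell^\alpha+\zeta\,\mathbf{1}\{U>h_\ell^\beta\}.
\]
Then $F(x)=x^p$, we may take $L_f=p+2$, and the bias is $(2-x)h_\ell^\alpha$. We have $\zeta_0=1$ and, for $\ell\ge1$,
\[
\zeta_\ell-\zeta_{\ell-1}=h_\ell^\alpha-h_{\ell-1}^\alpha+\xi_\ell,\qquad \xi_\ell:=\zeta\,\mathbf{1}\{h_\ell^\beta<U\le h_{\ell-1}^\beta\}.
\]
The second moment of this difference is at most $h_{\ell-1}^{2\alpha}+h_{\ell-1}^\beta\le2m^\beta h_\ell^\beta$. So Assumption \ref{as:var} holds with $c_2=8m^\beta$. The estimator is
\[
F_L(x)=x^p+(2-x)Z,\qquad Z=h_L^\alpha+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{j=1}^{N_\ell}\xi_\ell^j,
\]
where the $\xi_\ell^j$ are independent and symmetric.

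Put $s=p\,\epsilon^{1-1/p}$, and take $\epsilon$ so small that $s<1$ and $\epsilon^\gamma<1/2$. If $Z>s$, then $F_L'<0$ on $[0,\epsilon^{1/p}]$, so the minimizer of $F_L$ is not $\epsilon$-optimal. Hence we must have $\Prob(Z>s)\le\epsilon^\gamma$.

Let $k\ge1$ be the least integer with $h_k^\alpha\le s$. If $L<k$, then symmetry gives $\Prob(Z>s)\ge1/2$. Therefore $L\ge k$. Suppose that $N_k<1/s$. Then $Z>s$ whenever $\xi_k^1=1$ and the remaining random terms of $Z$ have a nonnegative sum. By independence and symmetry, and since $h_{k-1}^\alpha>s\ge\epsilon$,
\[
\Prob(Z>s)\ge\tfrac14(1-m^{-\beta})h_{k-1}^\beta\ge\tfrac14(1-m^{-\beta})\epsilon^{\beta/\alpha}.
\]
This exceeds $\epsilon^\gamma$ for small $\epsilon$. So $N_k\ge1/s$, and
\[
\mathcal{C}\ge\bar\eta N_k/h_k\ge\bar\eta\,s^{-1-1/\alpha}\ge c\,\epsilon^{-q}.\qedhere
\]
\end{proof}

If $\kappa<1+1/\alpha$, any $q$ strictly between these two numbers contradicts \eqref{eq:target}. For instance, when $\alpha=3/4$, $\beta=3/2$ and $\gamma=3$, the exponent in \eqref{eq:target} is $2$, whereas every exponent below $7/3$ is impossible.

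The gap in \cite{SC} lies in the use of its Lemma 2. For the rate function $I$ of $\pm(g_\ell(x)-\E g_\ell(x))$, that lemma yields $I(u)\ge u^2/((2+\delta)c_2h_\ell^\beta)$ only for $u$ below a threshold $\epsilon_1$. The threshold depends on the level, and the number of levels grows as $\epsilon\to0$. Suppose one assumes that a single $\epsilon_1$ serves for all $\ell$ and $x$. Convexity of $I$ then gives
\[
I(u)\ge\frac{\min\{u^2,\epsilon_1u\}}{(2+\delta)c_2h_\ell^\beta}\qquad(u>0).
\]
By the Chernoff bound, the variables $h_\ell^{-\beta/2}g_\ell(x)$, whose means are at most $\sqrt{c_2}$ in absolute value, then have uniformly exponential tails. This is \eqref{eq:E}. So Theorem \ref{thm:cost}(B) contains the statement obtained by closing the gap in that way.

\section{Discussion and Conclusion}

The complexity of MLMC-SAA follows from one exponential moment bound and two requirements on the sample sizes. The first, $\lambda\sum_\ell\sigma_\ell^2/N_\ell\le t$, is the familiar variance budget of MLMC and produces the three cases in \eqref{eq:target}. The second, $N_\ell\ge\lambda b_\ell$, prevents a single sample from moving the solution too far. For the unmodified estimator it can cost $\epsilon^{-1-1/\alpha}$, up to a logarithm. Under the stated assumptions, the theorem of \cite{SC} therefore holds for all problems and all $\gamma$ precisely when $\kappa\ge1+1/\alpha$. A uniform exponential moment makes the second requirement harmless, and clipping removes it. As in \cite{SC}, cost here counts simulation only and excludes the work of minimizing the sampled objective. We have not treated the root-mean-squared error results of that paper.

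\end{document}
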